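# A SHORT PROOF OF THE ORACLE INEQUALITY FOR LAGUERRE AND HERMITE ESTIMATORS UNDER MULTIPLICATIVE CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the oracle inequality of Comte and Genon-Catalot for the model $Y_i=X_iU_i$, where the $X_i$'s have an unknown square integrable density $f$ and the $U_i$'s are independent uniform variables on $[0,1]$. The estimator is a Laguerre or Hermite projection estimator whose dimension is selected in $\{1,\dots,m_n\}$ by a random penalty with constant $\kappa\ge27$. The proof needs neither asymptotics of special functions nor Talagrand's inequality. If $f$ is bounded and $m_n\le n^{2/5}$, the remainder is a numerical multiple of $(1+\|f\|_\infty)/n$. If $m_n\le n^{2/3}$, and $\mathbb E|X_1|<+\infty$ in the Hermite case, it is $C(f)/n$.

**Keywords.** Adaptive estimation. Hermite basis. Laguerre basis. Multiplicative censoring. Random penalty.

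**MSC2010.** 62G05 - 62G07

## 1. Introduction

The purpose of this note is to prove by elementary means the main adaptation result, Theorem 4.1, of Comte and Genon-Catalot (2018), hereafter [CG]. The observations are
$$Y_i=X_iU_i,\qquad i=1,\dots,n, \tag{1}$$
where the $X_i$'s are *i.i.d.* with unknown density $f$, the $U_i$'s are *i.i.d.* uniform on $[0,1]$, and the two sequences are independent.

This model goes back to Vardi (1989). Kernel estimators of $f$ are studied in Brunel *et al.* (2016), and Laguerre estimators in Belomestny *et al.* (2016). Brenner Miguel *et al.* (2020) obtain, through Talagrand's inequality, an oracle inequality for a Mellin estimator, with a weighted risk and a deterministic penalty. The theorem of [CG] concerns the unweighted risk and a penalty which estimates the variance from the data.

The only proof of this theorem that we know is the original one. It bounds the variance from below by means of Szegő's asymptotic formulae and the estimates of Askey and Wainger (1965), with separate computations for the two bases. It also requires the bound $\|h_j\|_\infty=O(j^{-1/12})$ for Hermite functions. It then applies Talagrand's inequality to the estimator and Bernstein's inequality to the penalty.

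We replace all of this by two short arguments. First, both bases diagonalize a differential operator with eigenvalues $2j+1$. The estimates we need follow, for the two bases at once, from integration by parts and the inequalities of Cauchy-Schwarz and Bessel. Second, the stochastic error is a Euclidean norm. Concavity of the square root bounds it by a sum of scalar increments, whose exponential moment is estimated directly.

Several ideas are borrowed. The estimator and identities (6) below are in [CG] and the earlier papers on model (1). The penalized contrast comparison is that of Birgé and Massart (1997). Lerasle (2012) compares the largest directional variance with the risk, and groups models by the integer part of the rescaled risk; we do the same with the total variance. Deviation bounds involving the trace and the operator norm of a covariance are known: they follow from Talagrand's inequality, and Janz (2026) gives a martingale version. Our derivation is in the spirit of the smoothness and pathwise arguments of Pinelis (1994) and Rakhlin and Sridharan (2017). The lower tail argument for nonnegative sums is standard (see Maurer (2003)), and counting disjoint test functions is the classical device behind Weyl's law. No result of these papers is assumed in the proofs.

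Section 2 recalls the bases. Section 3 states two auxiliary results and the theorem. Section 4 gives some remarks, and Section 5 contains all proofs.

## 2. About Laguerre and Hermite bases

Let $L_j$ and $H_j$ be the Laguerre and Hermite polynomials. We use one notation for the two cases:
$$\begin{array}{llll}\text{Laguerre:}& I=(0,+\infty),& q=1,& \psi_j(y)=\sqrt2\,L_j(2y)e^{-y},\\[2pt] \text{Hermite:}& I=\mathbb R,& q=2,& \psi_j(y)=(2^jj!\sqrt\pi)^{-1/2}H_j(y)e^{-y^2/2}.\end{array} \tag{2}$$
The sequence $(\psi_j)_{j\ge0}$ is an orthonormal basis of $\mathbb L^2(I)$, whose norm and scalar product are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Each Hermite function is even or odd. The only other facts we quote are the classical bound and differential equation (see Abramowitz and Stegun (1964), Chapter 22):
$$|\psi_j|\le\sqrt2,\qquad \mathcal L\psi_j=(2j+1)\psi_j,\qquad\text{where }\ \mathcal Lt=-(|y|^{2-q}t')'+|y|^qt. \tag{3}$$

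Let $S_m=\mathrm{span}(\psi_0,\dots,\psi_{m-1})$ and $B_m=\{t\in S_m:\|t\|=1\}$, and let $\Pi_m$ be the orthogonal projection on $S_m$. If $t$ belongs to some $S_m$, or is smooth with compact support in $(0,+\infty)$, integration by parts and Parseval's formula give
$$Q(t):=\int_I\big(|y|^{2-q}t'^2+|y|^qt^2\big)\,dy=\langle\mathcal Lt,t\rangle=\sum_{j\ge0}(2j+1)\langle t,\psi_j\rangle^2. \tag{4}$$
Consequently,
$$Q(t)\le(2m-1)\|t\|^2\ \text{ if }t\in S_m,\qquad\text{and}\qquad\|\Pi_mt\|^2\ge\|t\|^2-\frac{Q(t)}{2m}\ \text{ for all such }t. \tag{5}$$

## 3. Projection estimator of $f$ when $Y_i$'s are observed

### 3.1. Preliminary properties and variance bounds

Throughout, $X_1$ takes its values in $I$ and $f\in\mathbb L^2(I)$. We write $a_j=\langle f,\psi_j\rangle$, $f_m=\Pi_mf$ and $Dt=(yt)'=t+yt'$.

Given $X_1=x\neq0$, the variable $Y_1$ is uniform on the interval $J_x$ with endpoints $0$ and $x$. As $(Dt)^2=D(t^2)+(yt')^2$, we get, for $t\in S_m$,
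$$\mathbb E[Dt(Y_1)\mid X_1=x]=t(x),\qquad \mathbb E[(Dt(Y_1))^2\mid X_1=x]=t(x)^2+\frac1{|x|}\int_{J_x}(yt')^2dy. \tag{6}$$
The first identity shows that $f_m$ is estimated without bias by
$$\hat f_m=\sum_{j<m}\hat a_j\psi_j,\qquad \hat a_j=\frac1n\sum_{i=1}^nD\psi_j(Y_i). \tag{7}$$
Define
$$V_m=\sum_{j<m}\mathbb E[(D\psi_j(Y_1))^2],\qquad \widehat V_m=\frac1n\sum_{i=1}^n\sum_{j<m}(D\psi_j(Y_i))^2,\qquad v_m=\sup_{t\in B_m}\mathbb E[(Dt(Y_1))^2].$$
Thus $V_m$ and $v_m$ are the trace and the largest eigenvalue of the same matrix. We compare them with the help of
$$z_m(x)=\min\big(\sqrt{m|x|^q},\,m\big),$$
which one may think of as the number of oscillations of $\psi_m$ on $J_x$.

**Lemma 3.1.** *There are numerical constants $c>0$ and $z_0\ge1$ such that, for all $m\ge1$ and $x\in I\setminus\{0\}$:*

1. *$\int_{J_x}(yt')^2dy\le9z_m(x)^2$ for all $t\in B_m$;*
2. *$\sum_{j<m}(D\psi_j(y))^2\le86\,m^{5/2}$ for all $y\in I$;*
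3. *$\sum_{j<m}\int_{J_x}(D\psi_j)^2dy\ge c\,z_m(x)^3$ whenever $z_m(x)\ge z_0$.*

Conditioning on $X_1$ and writing $z=z_m(X_1)$, we deduce that
$$v_m\le\sup_{t\in B_m}\mathbb E[t(X_1)^2]+9\,\mathbb E\Big[\frac{z^2}{|X_1|}\Big],\qquad V_m\ge c\,\mathbb E\Big[\frac{z^3}{|X_1|}\mathbf 1_{z\ge z_0}\Big]. \tag{8}$$
The exponents $2$ and $3$ will make $v_m$ at most of order $(1\vee V_m)^{2/3}$, which is what the next result requires.

### 3.2. A deviation bound

For $w=(w_0,\dots,w_{M-1})\in\mathbb R^M$ and $1\le m\le M$, let $|w|_m^2=\sum_{j<m}w_j^2$.

**Proposition 3.1.** *Let $W_1,\dots,W_n$ be i.i.d. bounded random vectors of $\mathbb R^M$, and set*
$$T=\frac1{\sqrt n}\sum_{i=1}^n(W_i-\mathbb EW_1),\qquad V_m=\mathbb E|W_1|_m^2,\qquad\widehat V_m=\frac1n\sum_{i=1}^n|W_i|^2_m,\qquad v_m=\sup_{|u|_m=1}\mathbb E\Big(\sum_{j<m}u_jW_{1,j}\Big)^2.$$
*Assume that, for some $A>0$ and all $m\le M$, almost surely,*
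$$\max\big(v_m,\ |W_1|_m^2/n\big)\le A^{1/3}(A\vee V_m)^{2/3}. \tag{9}$$
*Then $\mathbb E\max_{m\le M}\big(|T|_m^2-9\widehat V_m\big)_+\le CA$, where $C$ is a numerical constant.*

For $W_i=(D\psi_j(Y_i))_{j<M}$, this notation agrees with that of Section 3.1.

### 3.3. Model selection

Let $\mathcal M_n=\{1,\dots,m_n\}$. The selection rule of [CG] is
$$\hat m\in\arg\min_{m\in\mathcal M_n}\big\{-\|\hat f_m\|^2+\widehat{\rm pen}(m)\big\},\qquad\widehat{\rm pen}(m)=\kappa\frac{\widehat V_m}n. \tag{10}$$

**Theorem 3.1.** *Let $f\in\mathbb L^2(I)$ and $\kappa\ge27$. The inequality*
$$\mathbb E\big(\|\hat f_{\hat m}-f\|^2\big)\le3\min_{m\in\mathcal M_n}\Big(\|f-f_m\|^2+\kappa\frac{V_m}n\Big)+\frac{C'}n \tag{11}$$
*holds for both bases in each of the following situations.*

1. *The density $f$ is bounded and $m_n\le n^{2/5}$. Then $C'=C(1+\|f\|_\infty)$, where $C$ is a numerical constant.*
2. *One has $m_n\le n^{2/3}$ and, in the Hermite case, $\mathbb E|X_1|<+\infty$. Then $C'$ depends only on $f$.*

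**Remark 3.1.** Theorem 4.1 of [CG] states (11), for $\kappa$ above a numerical threshold, with leading constant $4$ and remainder $C'\log(n)/n$. It assumes that $f$ is bounded away from zero on some interval, and that

- in the Laguerre case, $\mathbb E(1/\sqrt{X_1})<+\infty$ and $m_n\le n^{1/3}$;
- in the Hermite case, $\mathbb E|X_1|<+\infty$ and $m_n\le n^{6/17}$.

Since $1/3<6/17<2/5$, Theorem 3.1 contains that statement. (For $n=1$ there is one model and no remainder is needed.) The constant $C'$ is described in [CG] as depending on $\|f\|_\infty$. Part (1) shows that it need depend on nothing else, and part (2) covers unbounded densities as well.

## 4. Extensions and concluding remarks

The larger collection in part (2) improves the range of adaptation. Proposition 4.1 of [CG] gives $V_m=O(m^{3/2})$ if $\mathbb E(X_1+1/\sqrt{X_1})<+\infty$ in the Laguerre case, or $\mathbb E|X_1|^{8/3}<+\infty$ in the Hermite case. Assume these moment conditions and $\sum_jj^sa_j^2<+\infty$. Taking $m_n=\lfloor n^{2/3}\rfloor$ and $m=\lfloor n^{2/(2s+3)}\rfloor$ in (11) yields the rate $n^{-2s/(2s+3)}$ for every $s>0$. The collections of [CG] reach this rate for $s>3/2$ and $s>4/3$ respectively.

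The argument also applies when the $X_i$'s are observed, $f$ is bounded and $m_n\le n$. The vectors $W_i=(\psi_j(X_i))_{j<m_n}$ then satisfy (9) with $A=2\vee\|f\|_\infty$. Step 1 of Section 5.3 gives (11), with $C'=C(1+\|f\|_\infty)$, when $D\psi_j(Y_i)$ is replaced everywhere by $\psi_j(X_i)$. The additive noise model of [CG] is not considered here.

## 5. Proofs

### 5.1. Proof of Lemma 3.1

Write $z=z_m(x)$.

**(1)** Let $t\in B_m$ and $w=yt'$. The space $S_m$ consists of the polynomials of degree less than $m$ multiplied by $e^{-y}$, or by $e^{-y^2/2}$. Hence $w\in S_{m+2}$. By the Cauchy-Schwarz inequality and (5),
$$\|w\|^2=\int_I|y|^{1-q/2}|t'|\cdot|y|^{q/2}|w|\,dy\le\sqrt{Q(t)Q(w)}\le(2m+1)\|w\|,$$
so that $\|w\|\le3m$. We also have $\int_{J_x}w^2\le|x|^qQ(t)\le2m|x|^q$. These two bounds give (1).

**(2)** With the same notation, $Q(w)\le(2m+3)\|w\|^2\le45m^3$. The integral $\int_I|y|^{q-2}w^2$ is at most $Q(t)$ if $q=1$, and equals $\|w\|^2$ if $q=2$. In both cases it is at most $9m^2$. As $w(0)=0$,
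$$\sup_Iw^2\le2\int_I|ww'|\le2\Big(\int_I|y|^{q-2}w^2\Big)^{1/2}Q(w)^{1/2}\le41\,m^{5/2}.$$
By (3), $t^2\le\sum_{j<m}\psi_j^2\le2m$. Thus $(Dt)^2\le2t^2+2w^2\le86\,m^{5/2}$. This proves (2), because $\sum_{j<m}(D\psi_j(y))^2=\sup_{t\in B_m}(Dt(y))^2$.

**(3)** By parity in the Hermite case, we may assume $x>0$. Fix once and for all a smooth function $\chi$ with compact support in $(0,1)$ and $\|\chi\|=1$. Set
$$C_0=1+2\|\chi''\|/\|\chi'\|,\qquad\varepsilon=1/(4C_0^2+1),\qquad z_0=1/\varepsilon.$$
For $z\ge z_0$, let $N=\lfloor\varepsilon z\rfloor\ge\varepsilon z/2$, and define $r>0$ by $r^q=\varepsilon z^2/m$. The definition of $z$ gives $r\le x$ and $r^q\le\varepsilon m$. With $\delta=r/(2N)$, put
$$u_k(y)=\delta^{-1/2}\chi(y/\delta-k),\qquad w_k=yu_k',\qquad N\le k<2N.$$
The $u_k$'s have norm one and disjoint supports in $(0,r)\subset J_x$. On these supports $N\le y/\delta\le2N$, whence
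$$\|w_k\|\ge N\|\chi'\|,\qquad\|w_k'\|\le\frac{\|\chi'\|+2N\|\chi''\|}\delta\le\frac{C_0}\delta\|w_k\|.$$
Since $N^2/r^q\le\varepsilon m$, it follows that
$$Q(w_k)\le r^{2-q}\|w_k'\|^2+r^q\|w_k\|^2\le\Big(\frac{4C_0^2N^2}{r^q}+r^q\Big)\|w_k\|^2\le m\|w_k\|^2.$$
So (5) gives $\|\Pi_mw_k\|^2\ge\|w_k\|^2/2$. Integration by parts shows that $\langle D\psi_j,u_k\rangle=-\langle\psi_j,w_k\rangle$. By Bessel's inequality,
$$\sum_{j<m}\int_{J_x}(D\psi_j)^2\ge\sum_k\sum_{j<m}\langle\psi_j,w_k\rangle^2=\sum_k\|\Pi_mw_k\|^2\ge\frac{N^3\|\chi'\|^2}2\ge\frac{\varepsilon^3\|\chi'\|^2}{16}\,z^3.\qquad\square$$

### 5.2. Proof of Proposition 3.1

Dividing the $W_i$'s by $\sqrt A$, we may assume $A=1$. For each integer $\ell\ge1$, let
$$G_\ell=\{m\le M:\ell-1\le V_m<\ell\}.$$
In Steps 1 and 2, we fix $m\in G_\ell$ and keep only the first $m$ coordinates of all vectors. Put $\sigma=\ell^{1/3}$ and $\rho=\ell^{1/2}\ge\sigma$. By (9), $v_m\le\sigma^2$ and $|W_i|^2\le n\sigma^2$.

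**Step 1: upper deviations of $|T|_m$.** The centered vectors $Z_i=(W_i-\mathbb EW_1)/\sqrt n$ satisfy
$$|Z_i|\le2\sigma,\qquad\mathbb E|Z_i|^2\le\rho^2/n,\qquad\mathbb E(u\cdot Z_i)^2\le\sigma^2/n\quad\text{for }|u|\le1.$$
Let $T_i=Z_1+\dots+Z_i$ and $R_i=(\rho^2+|T_i|^2)^{1/2}$, so that $R_0=\rho$. Concavity of the square root gives
$$R_i-R_{i-1}\le\frac{2T_{i-1}\cdot Z_i+|Z_i|^2}{2R_{i-1}}\le\eta_i:=\frac{T_{i-1}}{R_{i-1}}\cdot Z_i+\frac{|Z_i|^2}{2\rho}.$$
The vector $T_{i-1}/R_{i-1}$ has norm at most one and is independent of $Z_i$. Writing $\mathbb E_{i-1}$ for the expectation given $W_1,\dots,W_{i-1}$, we get
$$|\eta_i|\le4\sigma,\qquad\mathbb E_{i-1}\eta_i\le\frac\rho{2n},\qquad\mathbb E_{i-1}\eta_i^2\le\frac{2\sigma^2}n+\frac{\mathbb E|Z_i|^4}{2\rho^2}\le\frac{4\sigma^2}n.$$
As $e^s\le1+s+s^2$ for $|s|\le1$, this implies
$$\mathbb E_{i-1}e^{\eta_i/(4\sigma)}\le\exp\Big(\frac\rho{8\sigma n}+\frac1{4n}\Big).$$
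Now $R_n\le\rho+\sum_i\eta_i$. Conditioning successively, we find that $\theta=(R_n-2\rho)/(4\sigma)$ satisfies $\mathbb Ee^\theta\le\exp(1/4-\rho/(8\sigma))$. Moreover,
$$(|T|_m^2-3\ell)_+=(R_n^2-4\rho^2)_+=16(\sigma^2\theta_+^2+\sigma\rho\,\theta_+)\le32\,\ell\,e^\theta.$$
Therefore
$$\mathbb E(|T|_m^2-3\ell)_+\le32\,\ell\exp\big((2-\ell^{1/6})/8\big). \tag{12}$$

**Step 2: lower deviations of $\widehat V_m$.** Apply $e^{-s}\le1-s/2$, valid on $[0,1]$, to the independent variables $|W_i|^2/(n\sigma^2)$. This gives $\mathbb Ee^{-\widehat V_m/\sigma^2}\le e^{-V_m/(2\sigma^2)}$. Using $s_+\le e^s$ and $V_m\ge\ell-1$, we obtain
$$\mathbb E(V_m-3\widehat V_m)_+\le3\sigma^2\,\mathbb Ee^{(V_m-3\widehat V_m)/(3\sigma^2)}\le3\sigma^2e^{-V_m/(6\sigma^2)}\le3\ell\exp\big((1-\ell^{1/3})/6\big). \tag{13}$$

**Step 3: summation.** Let $m_\ell^-$ and $m_\ell^+$ be the smallest and largest elements of a nonempty $G_\ell$. Both $|T|_m$ and $\widehat V_m$ are nondecreasing in $m$, and $V_{m_\ell^-}\ge\ell-1$. Hence
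$$\max_{m\le M}\big(|T|_m^2-9\widehat V_m\big)_+\le3+\sum_{\ell:\,G_\ell\ne\emptyset}\Big[\big(|T|^2_{m_\ell^+}-3\ell\big)_++3\big(V_{m_\ell^-}-3\widehat V_{m_\ell^-}\big)_+\Big].$$
The right-hand sides of (12) and (13) depend only on $\ell$ and are summable. Taking expectations ends the proof. $\square$

### 5.3. Proof of Theorem 3.1

Take $M=m_n$ and $W_i=(D\psi_j(Y_i))_{j<M}$. By (6), the vector $\xi=(\hat a_j-a_j)_{j<M}$ equals $T/\sqrt n$.

**Step 1: reduction to condition (9).** Set $b_m=\|f-f_m\|^2$ and
$$\Delta=\max_{k\le M}\big(3|\xi|_k^2-\widehat{\rm pen}(k)\big)_+.$$
Fix $m\in\mathcal M_n$ and write $k=\hat m$, so that $\|\hat f_k-f\|^2=b_k+|\xi|_k^2$.

If $k\ge m$, then (10) gives
$$\widehat{\rm pen}(k)-\widehat{\rm pen}(m)\le\sum_{m\le j<k}\hat a_j^2\le2b_m+2|\xi|_k^2.$$
As $b_k\le b_m$, we deduce that
$$b_k+|\xi|_k^2\le3b_m+\widehat{\rm pen}(m)+3|\xi|_k^2-\widehat{\rm pen}(k)\le3b_m+\widehat{\rm pen}(m)+\Delta.$$

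If $k<m$, then (10) gives $\sum_{k\le j<m}\hat a_j^2\le\widehat{\rm pen}(m)$. As $a_j^2\le2\hat a_j^2+2\xi_j^2$,
$$b_k+|\xi|_k^2\le b_m+2\,\widehat{\rm pen}(m)+2|\xi|_m^2\le b_m+3\,\widehat{\rm pen}(m)+\Delta.$$

Taking expectations, we obtain
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le3\Big(b_m+\kappa\frac{V_m}n\Big)+\mathbb E\Delta.$$
For $\kappa\ge27$, we have $\Delta\le(3/n)\max_{k\le M}(|T|_k^2-9\widehat V_k)_+$. By Proposition 3.1, (11) holds with $C'=3CA$ as soon as (9) does. It remains to check (9).

**Step 2: situation (1).** Let $F=1+\|f\|_\infty$, $z=z_m(X_1)$ and $K\ge z_0$. We split $\mathbb E[z^2/|X_1|]$ into three parts.

- The event $\{z\ge K\}$ contributes at most $V_m/(cK)$, by the lower bound in (8).
- The event $\{z<K,\ |X_1|\ge1\}$ contributes at most $K^2$.
- On $\{z<K,\ |X_1|<1\}$ we have $z^2=m|X_1|^q$, so this event contributes at most
$$\|f\|_\infty\int_{\{x\in I:\ m|x|^q<K^2\}}m|x|^{q-1}dx=\|f\|_\infty K^2.$$

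Since $\mathbb E[t(X_1)^2]\le\|f\|_\infty$ for $t\in B_m$, the upper bound in (8) becomes $v_m\le10FK^2+9V_m/(cK)$. The choice $K=z_0(1\vee V_m/F)^{1/3}$ yields
$$v_m\le C_1F^{1/3}(F\vee V_m)^{2/3}$$
for a numerical constant $C_1$, which we take at least equal to $86$. By Lemma 3.1(2) and $m\le n^{2/5}$, we also have $|W_1|_m^2/n\le86$. Thus (9) holds with $A=C_1^3F$.

**Step 3: situation (2).** We have $t^2\le2m$ for $t\in B_m$, $z^2\le m|X_1|^q$ and $m^{3/2}\le n$. So (8) and Lemma 3.1(2) give
$$v_m\le\big(2+9\,\mathbb E|X_1|^{q-1}\big)m,\qquad|W_1|_m^2/n\le86\,m,$$
and $\mathbb E|X_1|^{q-1}$ is finite for both bases.

Choose $\lambda\ge1$ such that $p=\mathbb P(1/\lambda\le|X_1|\le\lambda)>0$. For $m\ge z_0^2\lambda^2$, we have $z\ge\sqrt m/\lambda\ge z_0$ on this event, and (8) gives $V_m\ge cp\lambda^{-4}m^{3/2}$. Hence $m\le C(f)(1\vee V_m)^{2/3}$ for all $m\ge1$, and (9) holds for some $A\ge1$ depending only on $f$. $\square$

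## References

[1] Abramowitz, M. and Stegun, I. A. (1964). *Handbook of mathematical functions.* National Bureau of Standards, Washington, D.C.

[2] Askey, R. and Wainger, S. (1965). Mean convergence of expansions in Laguerre and Hermite series. *Amer. J. Math.* **87**, 695-708.

[3] Belomestny, D., Comte, F. and Genon-Catalot, V. (2016). Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* **10**, 3114-3152.

[4] Birgé, L. and Massart, P. (1997). From model selection to adaptive estimation. In *Festschrift for Lucien Le Cam*, 55-87. Springer, New York.

[5] Brenner Miguel, S., Comte, F. and Johannes, J. (2020). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. arXiv:2009.10547.

[6] Brunel, E., Comte, F. and Genon-Catalot, V. (2016). Nonparametric density and survival function estimation in the multiplicative censoring model. *TEST* **25**, 570-590.

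[7] Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.* **47**, 273-296. Statements are numbered as in the preprint of October 4, 2017.

[8] Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

[9] Lerasle, M. (2012). Optimal model selection in density estimation. *Ann. Inst. Henri Poincaré Probab. Stat.* **48**, 884-908. arXiv:0910.1654.

[10] Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* **4**, Article 15.

[11] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679-1706.

[12] Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *Proceedings of COLT 2017.* arXiv:1510.03925.

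[13] Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76**, 751-761.
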